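# Induction Axioms Are Complete for Guarded Negation with Orders outside Guards

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order logic cannot say that an order is well-founded or that a domain is finite, so a verification condition may have counter-models that no real system exhibits. Elad and Shoham remove such models with induction axioms. They prove that finitely many axioms suffice in the OSC fragment, which has one total order and one variable ranging over it. We ask which of these restrictions the axioms depend on.

We show that both can be dropped. Consider guarded negation sentences with relations of any arity and any number of strict partial or total orders. Assume that order atoms are not used as guards, and that negative occurrences of a total order are accompanied by a guard. For every such sentence we compute a finite set of first-order induction axioms that reduces well-founded satisfiability, or finite satisfiability, to ordinary satisfiability. For a single total order, a bounded form of the axioms does the same for the order of the natural numbers.

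The remaining hypotheses are needed. Without transitivity, the full induction schema is incomplete for well-founded semantics. Without either syntactic condition, no recursively enumerable set of sound axioms is complete for finite semantics.

## 1 Introduction

First-order models of protocols and heap-manipulating programs often replace rounds, timestamps and reachability by an abstract order. The intended order is well-founded, and often finite, but a solver also considers orders with infinite descending chains. A correct system may then fail to verify.

Elad and Shoham [10] address this by adding axioms which say that a non-empty definable set has a minimal, or a maximal, element. These axioms are always sound. For the Ordered Self-Cycle (OSC) fragment [9], a finite set of them is also complete: if a sentence is satisfiable together with the axioms, then it has an intended model.

Their proof uses the shape of OSC in two ways. Formulas speak about one ordered element at a time, so a descending chain can be cut by redirecting a single function value. The order is total, so one minimal element serves all elements of the same kind. This leaves out invariants that relate several ordered elements, and partial orders such as ancestry in a version history. It also leaves a gap for rounds, which are meant to be natural numbers and not arbitrary ordinals.

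We ask whether completeness belongs to this fragment or to the axioms themselves. Our answer is that it extends to the guarded negation fragment [2], with orders used as in Amarilli et al. [1]: order atoms are not guards, and negative atoms of total orders are covered by guards. Such sentences can use relations of any arity and can forbid arbitrary conjunctive patterns.

The difficulty is that a model of the axioms need not be well-founded, and the descending chains in it need not be definable. We build a new, tree-shaped model, and keep a bounded list of old elements along each branch. Induction over this list, one coordinate at a time, selects witnesses that never complete an infinite descending chain.

**Contributions.**

- For the sentences above, we compute finite complete sets of induction axioms for well-founded semantics and for finite semantics (Theorem 4.1).
- For a single total order, we give a bounded schema that is complete for the natural numbers. This is new already for the single-sorted core of OSC (Corollary 4.3).
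- We deduce that satisfiability under all three semantics is decidable for these sentences (Corollary 4.2).
- We show that transitivity and the two syntactic conditions cannot be dropped (Section 7).

Section 2 illustrates the ideas and Section 3 gives background. Section 4 states the main theorem and reduces it to two lemmas, which are proved in Sections 5 and 6. Section 7 gives the limits, Section 8 discusses related work and Section 9 concludes.

## 2 Overview

### 2.1 Running Example: Inherited Conflicts

Let $\prec$ be the ancestor order of a version history, and let $C(x,y)$ record a conflict between two versions. Suppose that every conflict is inherited from an earlier one:

$$
\forall x,y.\ C(x,y)\to\exists x',y'.\ C(x',y')\land\big[(x'\prec x\land y'\prec y)\lor(x'\prec x\land y'\prec x)\lor(x'\prec y\land y'\prec y)\big].
\tag{1}
$$

We want to conclude that there are no conflicts. The negated verification condition $\varphi_C$ is the conjunction of (1) with $\exists x,y.\,C(x,y)$. It has no well-founded model, because the larger of the ordinal ranks of $x$ and $y$ decreases in each of the three cases.

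### 2.2 Refuting the Example by Induction

Ranks are not first-order definable, and in a partial order there may be no larger element among $x$ and $y$. Still, three induction axioms suffice. Consider

$$
\psi(z)=\exists x,y.\ C(x,y)\land x\prec z\land y\prec z .
$$

If no element satisfies $\psi$, then only the first disjunct of (1) is ever used. The set $\{x\mid \exists y.\,C(x,y)\}$ then has no minimal element.

Otherwise, take a minimal $z$ satisfying $\psi$. By transitivity, a conflict below $z$ is inherited from another conflict below $z$. By minimality, it is inherited through the first disjunct. So the set $\{x\mid\exists y.\,C(x,y)\land x\prec z\land y\prec z\}$ has no minimal element.

The first induction is on an element that is no longer part of the conflict. The second uses the result of the first as a parameter. The general proof has the same two features.

### 2.3 From Well-Foundedness to the Natural Numbers

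Now take a total order, and say that a non-empty set $P$ lies below a constant and has no largest element. This holds in a model of order type $\omega+1$, so no axiom sound for well-orders refutes it. Unrestricted maximality axioms refute it, but they are unsound for $\mathbb N$. We use maximality for bounded sets only, and show that nothing more is needed.

## 3 Background

**Orders.** A vocabulary is finite and consists of constants and relation symbols. Some binary symbols are *order symbols*, each declared *partial* or *total*. The other relation symbols are *base* symbols. The sentence $\mathrm{Ord}$ says that each order symbol is a strict partial order, and that those declared total are total. A *direction* is an order symbol $\prec$ or its converse $\succ$.

**Induction axioms.** Following [10], for an order symbol $\prec$ and any first-order formula $\psi$, let $\xi_{\min}[\psi]$ be the universal closure of

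$$
(\exists x.\,\psi)\to\exists x.\,\big(\psi\land\forall x'.\,(x'\prec x\to\neg\psi[x'/x])\big).
$$

The axiom $\xi_{\max}[\psi]$ is the same with $\succ$ in place of $\prec$. We consider three intended semantics $\mathbb S$.

| $\mathbb S$ | Intended models | $\mathbb S$-axioms |
|---|---|---|
| wf | every order is well-founded | $\xi_{\min}[\psi]$, for every order |
| fin | the domain is finite | $\xi_{\min}[\psi]$ and $\xi_{\max}[\psi]$, for every order |
| nat | the order is finite or of type $\omega$ | $\xi_{\min}[\psi]$ and $\xi_{\max}[\psi\land x\prec y]$ |

The semantics nat is considered only when there is exactly one order symbol and it is total. The variable $y$ may occur in $\psi$. To ask for exactly $(\mathbb N,<)$, add the conjunct $\forall x\exists y.\,x\prec y$. Every intended model satisfies all the corresponding axioms.

**Guarded negation.** A *guard* is a base atom or an equality. Guarded negation (GN) formulas are built from arbitrary atoms using $\land$, $\lor$, $\exists$, and negations $\alpha\land\neg\varphi$, where $\alpha$ is a guard containing all free variables of $\varphi$. An order atom is *covered* if it is conjoined with a guard containing its variables.

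An *ordered GN sentence* is a sentence $\varphi\land\mathrm{Ord}$ such that $\varphi$ is in GN, and every atom of a total order under an odd number of negations is covered. Atoms of partial orders need not be covered. The class includes, up to equivalence, all guarded sentences whose guards are not order atoms. It also includes $\varphi_C\land\mathrm{Ord}$.

A *query* is an existentially quantified conjunction of atoms, where equalities are allowed.

**Known results.** We use two theorems in the completeness and decidability proofs.

- Every satisfiable GN sentence over a relational vocabulary without order symbols has a finite model [2].
- It is decidable whether the tree unfolding of a given finite labelled graph satisfies a given monadic second-order (MSO) sentence [20].

## 4 Completeness of the Induction Axioms

**Theorem 4.1 (Soundness and Completeness).** *Given an ordered GN sentence $\Phi$ and a semantics $\mathbb S\in\{\mathrm{wf},\mathrm{fin},\mathrm{nat}\}$, one can compute a finite set $\Xi$ of $\mathbb S$-axioms over the vocabulary of $\Phi$ such that $\Phi\land\bigwedge\Xi$ is satisfiable iff $\Phi$ has an $\mathbb S$-model. In the case nat, $\Phi$ is assumed to have a single order, which is total.*

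**Corollary 4.2 (Decidability).** *Under the same assumptions, it is decidable whether $\Phi$ has an $\mathbb S$-model.*

Recall that OSC reduces to its single-sorted universal core $\mathrm{OSC}^\star$ [9, 10]. Its formulas have unary functions and predicates and a single variable $x$. Functions are applied only to $x$ or to ground terms.

**Corollary 4.3.** *Theorem 4.1 and Corollary 4.2 hold for $\mathrm{OSC}^\star$ under all three semantics. For wf and fin they also hold if the order is only required to be partial.*

### 4.1 Normal Form

A *rule* is a sentence $\forall\bar x.\,\alpha\to\gamma_1\lor\dots\lor\gamma_r$, where $\alpha$ is a guard with variables $\bar x$ and the $\gamma_i$ are queries. A *denial* is the negation of a query without free variables.

**Lemma 4.4.** *From $\Phi$ one can compute a conjunction $\Phi'$ of $\mathrm{Ord}$, rules and denials, using additional base symbols, such that:*

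1. *$\Phi'$ implies $\Phi$;*
2. *every model of $\Phi$ expands to a model of $\Phi'$ through fixed first-order definitions;*
3. *in denials, every atom of a total order is covered.*

*Proof.* An uncovered atom $s\prec t$ of a total order occurs positively. Conjoin it with $T(s,t)$, where $T$ is a new symbol defined as the full relation. The resulting sentence implies the old one.

Next, take an innermost subformula $\alpha\land\neg\psi$, and let $\bar x$ be the variables of $\alpha$. Replace it by a new atom $P(\bar x)$, defined by that subformula. Add

$$
\forall\bar x.\,P\to\alpha,\qquad \forall\bar x.\,\alpha\to P\lor\psi,\qquad \neg\exists\bar x.\,P\land\psi .
$$

Since $\psi$ is a disjunction of queries, these amount to rules and denials. Repeat until no negation is left, and write the remaining sentence as a rule with guard $x=x$. Conversion to disjunctions of queries keeps each order atom together with its cover. ∎

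An induction axiom over the larger vocabulary becomes one over the original vocabulary when the definitions are substituted. We therefore assume from now on that $\Phi=\Phi'$.

### 4.2 Tree Presentations and Certificates

A *presentation* is a finitely branching rooted tree whose nodes carry *bags*. A bag is a finite list of distinct elements, with a structure on them that satisfies $\mathrm{Ord}$.

- The root bag consists of the values of the constants. It may be empty.
- The bag of a child consists of a sublist $S$ of its parent's bag, followed by one new element $b$. The sublist contains all constants, and the two bags agree on it.

We say that $b$ is *born* at the child, and call $N(b)=S$ its *context*.

Let $U^\circ$ be the union of the bag structures. Let $U$ be obtained from $U^\circ$ by closing every order transitively. The following observation describes this closure.

**Gluing.** Suppose that $V_1$ and $V_2$ have strict partial orders and agree on the intersection $S$ of their domains. The transitive closure of their union adds only pairs with one end in $V_1\setminus S$ and the other in $V_2\setminus S$. For each added pair $a\prec b$ there is $s\in S$ with $a\prec s\prec b$.

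Indeed, consecutive steps on the same side can be merged, and a step with both ends in $S$ belongs to both sides. So a shortest path has at most two steps. By induction on finite subtrees, the orders of $U$ are strict partial orders, and every bag is an induced substructure of $U$.

List the elements of $U$ in order type at most $\omega$, with the constants first and every other element after its context. We call this the order of *age*, with older elements first. The context of a constant consists of the older constants. Then:

$$
\text{if } a \text{ and } b \text{ share a bag and } a \text{ is older than } b,\text{ then } a\in N(b). \tag{2}
$$

For a direction $\sqsubset$, a *forward $\sqsubset$-chain* is a sequence $c_0,c_1,\dots$ with $c_i\in N(c_{i+1})$ and $c_{i+1}\sqsubset c_i$. Its terms are born along one branch. A forward $\succ$-chain is *under* $u$ if $u\in N(c_i)$ and $c_i\prec u$ for all $i$.

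The following infinite chains are *forbidden*:

- for every semantics, forward $\prec$-chains;
- for fin, also forward $\succ$-chains;
- for nat, also forward $\succ$-chains under some element.

A presentation is *regular* if it is the unfolding of a finite table. For each *state*, the table gives a structure on the positions of the bag and a list of children. Each child is specified by a sublist and a state.

**Definition 4.5.** A *certificate* is a regular presentation with no forbidden chain, such that $U$ is non-empty and satisfies the rules and denials of $\Phi$.

**Lemma 4.6.** *One can compute a finite set $\Xi$ of $\mathbb S$-axioms such that, if $\Phi\land\bigwedge\Xi$ is satisfiable, then there is a certificate.*

**Lemma 4.7.** *If there is a certificate, then $\Phi$ has an $\mathbb S$-model.*

*Proof of Theorem 4.1.* An $\mathbb S$-model satisfies all $\mathbb S$-axioms. The converse follows from Lemmas 4.6 and 4.7. ∎

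*Proof of Corollary 4.2.* Search in parallel for a first-order refutation of $\Phi\land\bigwedge\Xi$ and for a certificate. By the two lemmas and soundness, exactly one exists.

It remains to check a given table. The structure $U$ is MSO-interpretable in the tree, with elements represented by pairs of a node and a position. A forbidden chain exists iff there is a non-empty set in which every element can be continued by one step of such a chain. So all conditions of Definition 4.5 are expressible in MSO, and can be decided by [20]. ∎

*Proof of Corollary 4.3.* Let the functions be $f_1,\dots,f_n$. Introduce a relation $G(x,y_1,\dots,y_n)$ and a constant $c_g$ for every ground subterm $g$. Replace $f_i(x)$ by $y_i$, each ground term $g$ by $c_g$, and $\forall x$ by universal quantification guarded by $G$. Add $\forall x\exists\bar y.\,G(x,\bar y)$. For each ground subterm $f_i(g)$, also add

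$$
\forall x,\bar y.\ G(x,\bar y)\to(x=c_g\to y_i=c_{f_i(g)}).
$$

The result is guarded. A model of the original sentence defines a model of the result, with $G$ the joint graph of the functions. So the axioms translate back. Conversely, choosing one $G$-tuple for each $x$ gives a model of the original sentence on the same ordered domain. ∎

## 5 From Models of the Axioms to Certificates

This section proves Lemma 4.6. Let $M$ be a model of $\Phi$. We first give a condition under which a presentation copied from $M$ satisfies the rules and denials. We then define $\Xi$, and use it to avoid forbidden chains.

### 5.1 Shadows

Let $m\ge1$ bound the number of atoms in the queries of $\Phi$. Let $k$ be the number of constants plus the largest number of variables in a rule. All bags in this section have at most $k$ elements.

The *profile* of a tuple in $M$ is the set of queries with at most $m$ atoms that it satisfies. For each length there are finitely many such queries, up to renaming and unused variables. A profile determines the atomic facts of the tuple and the profiles of its subtuples.

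**Lemma 5.1.** *Suppose that every node of a presentation has a* shadow*, a tuple in $M$ whose induced structure is a copy of the bag. Assume the following.*

- *(a) The context of a child has the same profile in the shadows of parent and child.*
- *(b) Let $S$ be a sublist of a bag that contains the constants and has fewer than $k$ elements. Let $\bar s$ be its shadow, and let $e\in M$ lie outside $\bar s$. Then the node has a child with context $S$ whose shadow has the profile of $(\bar s,e)$.*

*Then $U$ satisfies the rules and denials.*

*Proof.* **Rules.** A guard that holds in $U$ holds in some bag, and hence in its shadow. Since $M\models\Phi$, one of the queries in the conclusion holds at the shadow.

We find witnesses in $U$ one quantifier at a time. Let $S$ consist of the constants and the values assigned so far, and let $e\in M$ witness the next quantifier. If $e$ is in the shadow of $S$, use the corresponding element of $S$. Otherwise pass to the child given by (b) and use its new element. In both cases the remaining query holds at the current shadow. When no quantifier remains, it holds in the bag.

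**Denials.** A match of a query in $U$ uses only a finite subtree containing the root. For a node $t$ of this subtree, let $V_t$ be the transitively closed union of its bags at or below $t$. We claim that a query with at most $m$ atoms that holds of the bag of $t$ in $V_t$ also holds of its shadow in $M$. At the root, this proves the denials.

We argue from the leaves upward, attaching the children of $t$ one at a time. The claim is clear for the bag alone. Suppose it holds for a structure $V_1$ containing the bag of $t$, and glue on $V_2=V_{t'}$ along the context $S$ of a child $t'$.

Take a match in the glued structure. An atom that holds in neither $V_1$ nor $V_2$ is an order atom. By gluing, it splits at an element of $S$ into one atom on each side. We obtain two queries, each with at most $m$ atoms, whose shared variables are matched into $S$.

The first holds at the shadow of $t$ by assumption. The second holds there by the claim for $t'$ and (a). By transitivity in $M$, together they imply the original query. ∎

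### 5.2 Monitors

A *monitor* runs along a branch. It has a direction $\sqsubset$ and *watches* some of the elements born there. We use the following monitors.

- For each order, a $\prec$-monitor watches all elements other than constants.
- For fin, each order also has such a $\succ$-monitor.
- For nat, each element $u$ has a $\succ$-monitor with *ceiling* $u$. It starts when $u$ is born, or at the root if $u$ is a constant. It watches the elements $b\prec u$ born later, and is discarded when $u$ leaves the bag.

A monitor arranges its watched elements in a forest $F$, with roots and siblings ordered by birth. Write $a\lhd b$ for the post-order of $F$. That is, $a$ is a proper descendant of $b$, or the paths to $a$ and $b$ diverge and the path to $a$ takes the older alternative.

When a watched element $b$ is born, consider the watched elements $a\in N(b)$ with $b\sqsubset a$. The $\lhd$-first of them becomes the parent of $b$. If there is none, $b$ becomes a root.

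The monitor stores only a bounded part of $F$. At a given node of the branch, an element of $F$ is:

- *live* if it or one of its descendants is in the bag;
- *essential* if it is in the bag or has at least two live children;
- a *head* if it is live, and it is a root or has an essential parent.

A live element that is not essential has exactly one live child. So from each head a unique live path leads down to the first essential element. We regard the head as the name of a *register*, and that essential element as its *value*.

The *summary* of the monitor is the ordered forest induced on the values, up to isomorphism. It also records which values occupy which positions of the bag.

**Lemma 5.2.**

1. *A monitor has fewer than $2k$ registers.*
2. *From a node to a child, each register disappears, keeps its value, or takes as its value a proper descendant that was the value of another register. At most one register is created, and it holds the new element.*
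3. *These changes, and the new summary, are determined by the old summary, the context and the new bag structure.*
4. *Suppose that a monitor is never discarded and watches all terms of an infinite forward $\sqsubset$-chain. Then some register never disappears and changes its value infinitely often.*

*Proof.* (1) The live forest has at most $k$ leaves, so it has fewer than $k$ branching elements.

(2) New children are attached only to elements of the bag. Hence an element that stops being live, essential or a head never regains that property. The new element, if watched, is both a head and essential. An old head that remains a head still leads down through its old value. It either stops there or continues to an element that was already essential.

(3) The summary determines which values have a descendant in the context, counting the value itself. It therefore determines which values remain essential, and which registers survive with which values. It also determines $\lhd$ on the watched elements of the bag, and so the parent of the new element.

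(4) Let $c_0,c_1,\dots$ be the chain. The parent of $c_{i+1}$ is $c_i$ or precedes it in post-order, so $c_{i+1}\lhd c_i$.

The Kleene–Brouwer argument now gives an infinite branch $d_0,d_1,\dots$ of $F$. The root above $c_i$ can only become older as $i$ grows, so it stabilizes at some $d_0$. Eventually the $c_i$ are proper descendants of $d_0$, and the child of $d_0$ above them stabilizes at some $d_1$. Continue in this way.

At any time after the birth of $d_0$, the last $d_j$ born so far is in the bag, because it will receive a child later. So each $d_j$ is live from its birth on, and the root $d_0$ is a head forever. By (1), there is a largest $n$ such that $d_n$ is a head forever.

The value of this register is always some $d_j$ with $j\ge n$. If it were eventually constant, that $d_j$ would be essential forever. Then $d_{j+1}$ would be a head forever, contradicting the choice of $n$. ∎

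### 5.3 States and Axioms

Give each monitor with a ceiling one extra register. It is created when the monitor starts, and always holds the ceiling. List the registers of all monitors in order of creation, breaking ties in a fixed way. Thus new registers are always appended to the list. Its length is bounded in terms of $\Phi$.

Each position $i$ of the list has a *kind*, which includes a direction $\sqsubset_i$:

- An ordinary register of a monitor without a ceiling has the direction of that monitor as its kind.
- A register holding a ceiling has kind $\prec$.
- Any other register has kind $(\succ,j)$, where $j<i$ is the position of its ceiling.

A *state* $q$ has two parts. Its *control* records the size of the bag, the monitors, their summaries and the arrangement of their registers in the list. Its *profile* is that of a tuple with one entry for each register, followed by one entry for each bag position.

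We consider only states whose profile includes the following conditions.

- The bag entries are distinct and include the constants.
- A register holding a bag element equals the entry for that element.
- In each summary, descendants are smaller than their ancestors in the monitor's direction.
- An entry of kind $(\succ,j)$ is $\prec$-below entry $j$.

There are finitely many states, and they can be listed from $\Phi$. Let $\chi_q$ be the conjunction of queries and negated queries that describes the profile of $q$.

Take a position $i$ and a set $P$ of states in which position $i$ has the same kind. Put

$$
\psi_{P,i}(x,y_1,\dots,y_{i-1})=\bigvee_{q\in P}\exists\bar z.\ \chi_q(y_1,\dots,y_{i-1},x,\bar z).
$$

For every such $P$ and $i$, the set $\Xi$ contains one axiom:

| Kind | Axiom |
|---|---|
| $\prec$ | $\xi_{\min}[\psi_{P,i}]$ |
| $\succ$ | $\xi_{\max}[\psi_{P,i}]$ |
| $(\succ,j)$ | $\xi_{\max}[\psi_{P,i}\land x\prec y_j]$ |

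These are all $\mathbb S$-axioms. In the last row, $\psi_{P,i}$ already implies $x\prec y_j$.

Assume now that $M\models\Xi$. Let $X_q$ be the set of tuples satisfying $\chi_q$ in $M$, and let $Q$ be the set of states with $X_q\neq\emptyset$.

**Lemma 5.3.** *For each $q\in Q$ one can choose a tuple $\bar r(q)\in X_q$, and a natural number $\rho_j(q)$ for each register position $j$, with the following property.*

*Suppose that the first $i$ registers of $q$ and $q'$ have the same kinds. Suppose also that some $\bar a\in X_{q'}$ satisfies $a_j\sqsubseteq_j r_j(q)$ for all $j\le i$. Then*

$$
(\rho_1(q'),\dots,\rho_i(q'))\le_{\mathrm{lex}}(\rho_1(q),\dots,\rho_i(q)),
$$

*and the inequality is strict if $a_j\ne r_j(q)$ for some $j\le i$.*

*Proof.* We use a recursive procedure. A call receives a set of states and a tuple $\bar p$ of length $j-1$, such that each of these states has a tuple beginning with $\bar p$. The first call receives $Q$ and the empty tuple.

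For a state with exactly $j-1$ registers, choose any such tuple as $\bar r(q)$. Group the other states by their kind at position $j$. Process each group in rounds $h=0,1,\dots$, as follows.

1. Let $P$ be the set of states remaining in the group. By $\Xi$, the non-empty set defined by $\psi_{P,j}(x,\bar p)$ has a $\sqsubset_j$-minimal element $e$.
2. Remove from the group every state $q$ that has a tuple beginning with $\bar p,e$, and set $\rho_j(q)=h$.
3. Call the procedure on the removed states and the tuple $\bar p,e$.

Every round removes a state, so the procedure terminates.

To prove the property, go through $j=1,\dots,i$. Suppose that $q$ and $q'$ belong to the same call with prefix $\bar p$, and that $\bar a$ begins with $\bar p$. This holds for $j=1$. The two states are in the same group, and $q$ is removed in a round that chooses $e=r_j(q)$.

If $q'$ was removed earlier, then $\rho_j(q')<\rho_j(q)$, and we are done. Otherwise $a_j$ lies in the set in which $e$ is minimal. Since $a_j\sqsubseteq_j e$, we get $a_j=e$. So $q'$ is removed in the same round, $\rho_j(q')=\rho_j(q)$, and the argument continues at $j+1$. ∎

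### 5.4 Constructing the Certificate

*Proof of Lemma 4.6.* We define a table on $Q$. The root state is given by the constants of $M$ and the initial monitors. The shadow of a node in state $q$ is the bag part of $\bar r(q)$.

Take a state $q$, and $S$ and $e$ as in Lemma 5.1(b). Let the new bag be a copy of the structure on $(\bar s,e)$, and update the control by Lemma 5.2(3). Read the new register values and bag entries from $\bar r(q)$ and $e$, obtaining a tuple $\bar a$.

The new control and the profile of $\bar a$ form a state $q'$. The conditions on states are preserved by the choice of parents and by transitivity. Since $\bar a\in X_{q'}$, we have $q'\in Q$. Give $q$ one child for each pair $(S,q')$ that arises in this way.

The resulting presentation is regular and non-empty, and it satisfies both hypotheses of Lemma 5.1. It remains to exclude forbidden chains.

Suppose that one exists. After its constants are dropped, it is watched along a branch by a monitor that is never discarded. By Lemma 5.2(4), some register never disappears and changes its value infinitely often.

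Only finitely many registers precede it, and no register is ever inserted before it. So from some node on, it has a fixed position $i$, and the first $i$ registers all survive.

Consider any later step, from $q$ to $q'$, with its tuple $\bar a$. By Lemma 5.2(2) and the conditions on states, $a_j\sqsubseteq_j r_j(q)$ for all $j\le i$. Infinitely often $a_i\sqsubset_i r_i(q)$. By Lemma 5.3, the vector $(\rho_1,\dots,\rho_i)$ never increases lexicographically and decreases infinitely often. This is impossible. ∎

## 6 From Certificates to Intended Models

This section proves Lemma 4.7. Fix a certificate with $s$ states and bags of size at most $k$.

### 6.1 From Forward Chains to All Chains

Fix an order symbol. An *edge* $a\to b$ is a pair in a common bag with $b\prec a$. The order of $U$ is the transitive closure of the edges, and no path of edges repeats an element.

**Lemma 6.1.** *If a path leads from $a$ to $b$ and all its inner elements are younger than both, then $a\to b$ is an edge.*

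*Proof.* By (2), both neighbours of the youngest inner element lie in its context. They therefore share a bag, and by transitivity they form an edge. Delete that inner element and repeat. ∎

**Lemma 6.2.** *Every order of $U$ is well-founded. For fin, the lengths of all paths are bounded. For nat, the lengths of the paths starting at any given element are bounded.*

*Proof.* **Well-foundedness.** Given an infinite path, let $c_0$ be its oldest element, and let $c_{i+1}$ be the oldest element after $c_i$. By Lemma 6.1 and (2), these form an infinite forward $\prec$-chain. Such a chain is forbidden.

**Finite forward chains.** Put $\ell=k(s+1)$. We claim that a finite forward chain of a forbidden form has at most $\ell$ terms.

Otherwise, more than $ks$ of its terms are not constants. Two of them, $c_i$ and $c_j$ with $i<j$, are born at nodes with the same state. For a chain under $u$, we can also require that $u$ has the same position in the two bags.

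The isomorphism between the two subtrees sends $c_i$ to $c_j$, and fixes $u$ in the latter case. Applying it repeatedly to $c_i,\dots,c_j$ produces an infinite forbidden chain. This proves the claim.

**Finite paths.** Arrange the elements of a finite path in a binary tree. The root is the oldest element. Its left and right subtrees are built in the same way from the parts of the path before and after it.

Follow a branch of this binary tree. Suppose that it turns right at $u$, and then reaches $v$ by left turns only. The elements of the path between $u$ and $v$ form the left subtree of $v$, so they are younger than both. By Lemma 6.1 and (2), $u\to v$ is an edge and $u\in N(v)$.

Hence the elements at which the branch turns right form a forward $\prec$-chain. By symmetry, those at which it turns left form a forward $\succ$-chain.

For fin, a branch thus has at most $2\ell$ turns. This bounds the size of the binary tree, and so the length of the path.

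For nat, first suppose that the path starts with its oldest element. Then every branch starts with a right turn, and has at most $\ell$ right turns. The left turns that follow a right turn at $u$, up to the next right turn, form a forward $\succ$-chain under $u$. So a branch has at most $\ell(\ell+1)$ turns, and such paths have bounded length.

Finally, cut an arbitrary path starting at $a$ just before each element older than $a$. There are only finitely many such elements, and each piece starts with its oldest element. This gives a bound that depends only on $a$. ∎

### 6.2 Folding the Tree

**Lemma 6.3.** *Let $\Gamma$ be a finite set of queries without free variables, all false in $U^\circ$. There are a finite structure $A$ in which they are all false, and a homomorphism $g\colon U^\circ\to A$ that is injective on every bag. Here the order symbols are treated as ordinary relations.*

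*Proof.* Introduce a relation $B_q$ for each state, and a relation $\mathit{Root}$. Write a constant-free GN sentence that says the following.

- Some tuple satisfies both $\mathit{Root}$ and $B_{q_0}$, where $q_0$ is the root state.
- Every tuple in $B_q$ has distinct entries and satisfies the relational facts of the bag of $q$.
- For each child $(S,q')$ of $q$, we have $\forall\bar x.\,B_q(\bar x)\to\exists y.\,B_{q'}(\bar x_S,y)$.
- No query in $\Gamma$ holds when its constants are read from a $\mathit{Root}$ tuple.

This sentence holds in $U^\circ$, with $B_q$ denoting the bags in state $q$ and $\mathit{Root}$ denoting the root bag. By [2], it has a finite model $A$.

Interpret the constants in $A$ by a tuple from the first item. Define $g$ from the root downward, using the third item to send every bag in state $q$ to a tuple in $B_q$. ∎

Let $f$ be any map on $U$ that is injective on bags. Write $f(U)$ for the structure whose facts are the images of those of $U^\circ$, with the orders then closed transitively. The map $f$ is a homomorphism from $U$ onto $f(U)$.

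Every guard that holds in $f(U)$ is the image of one that holds in $U$. This includes guards with constants or repeated variables, because $f$ is injective on bags and every bag contains the constants. Consequently, **$f(U)$ satisfies the rules**.

Suppose that $f(U)$ also satisfies the denials and that its orders are irreflexive. Then **each order declared total may be extended to any total order**, and the result is a model of $\Phi$. The rules are preserved because orders occur only in their conclusions. In a denial, an atom of a total order is covered, so it compares two elements from the image of one bag. Those elements are already equal or comparable, and the extension does not affect them.

### 6.3 The Three Semantics

*Proof of Lemma 4.7.*

**Well-founded semantics.** Take $f$ to be the identity. By Lemma 6.2, the orders of $U$ are well-founded. Extend each order declared total to a well-order, comparing first by ordinal rank and then by an arbitrary well-order.

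**Finite semantics.** Let $H\ge1$ bound the number of edges in a path. Let $\Gamma$ contain the following queries:

- every query obtained from a denied query by replacing each order atom with a walk of between $1$ and $H$ edges;
- for each order, the query asserting a walk of $H+1$ edges.

All of them are false in $U^\circ$. Take $g$ from Lemma 6.3.

The image of $U^\circ$ has no walk of $H+1$ edges. It is therefore acyclic, and every pair in its transitive closure is joined by at most $H$ edges. So $g(U)$ is finite, has strict partial orders, and satisfies the denials. Extend the orders declared total.

**Natural-number semantics.** Let $\lambda(a)\in\mathbb N$ be the greatest length of a path starting at $a$. It exists by Lemma 6.2. Apply Lemma 6.3 to the denied queries, and put

$$
f(a)=(g(a),\lambda(a)).
$$

The order of $f(U)$ strictly increases the second coordinate, so it is irreflexive. Only finitely many elements have any given second coordinate.

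Suppose that a denied query has a match in $f(U)$. Each of its order atoms is covered. It is therefore matched to some $f(a)\prec f(b)$ with $a$ and $b$ in a common bag. That bag is totally ordered and $\lambda(a)<\lambda(b)$, so $a\prec b$ holds in it.

The match thus uses only images of facts of $U^\circ$. Projecting to the first coordinate gives a match in $A$, a contradiction.

Finally, order $f(U)$ by the second coordinate, breaking ties arbitrarily. This total order extends $\prec$, and is finite or of type $\omega$. ∎

## 7 Limits of Completeness

### 7.1 Transitivity

The schema $\xi_{\min}$ is sound for every well-founded relation, whether or not it is transitive. The running example shows that completeness does need transitivity. It is modelled on the 2-Hydra statement of Berardi and Tatsuta [4], and has a short proof by locality.

**Proposition 7.1.** *If $\prec$ is an arbitrary binary relation, then $\varphi_C$ has no well-founded model, but it is satisfiable together with all the axioms $\xi_{\min}[\psi]$.*

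*Proof.* The rank argument of Section 2.1 does not use transitivity.

For the second claim, take elements $a_t,b_t$ for $t\in\mathbb N$, and let $C$ consist of the pairs $(a_t,b_t)$. Let $\prec$ consist of exactly the following pairs.

- If $t$ is not a square, then $a_{t+1}\prec a_t$ and $b_{t+1}\prec b_t$.
- If $t=n^2$ with $n$ even, then $a_{t+1}\prec a_t$ and $b_{t+1}\prec a_t$.
- If $t=n^2$ with $n$ odd, then $a_{t+1}\prec b_t$ and $b_{t+1}\prec b_t$.

This structure satisfies $\varphi_C$. Suppose that a non-empty set $X$, definable with parameters, has no minimal element. Then it contains an infinite descending path. That path passes through $a_{n^2}$, and hence through $a_{n^2-n}$, for all large even $n$.

By Gaifman's theorem [12], there is a radius $r$ such that membership in $X$ depends only on the isomorphism type of the $r$-neighbourhood of the element together with the parameters. For all large $n$, even or odd, the elements $a_{n^2-n}$ have isomorphic $r$-neighbourhoods and are far from the parameters.

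So $a_{n^2-n}\in X$ for some large odd $n$. Following its unique predecessors gives $a_{n^2}\in X$. This element has no predecessor, a contradiction. ∎

### 7.2 Guards and Covering

**Proposition 7.2.** *Extend ordered GN sentences in either of two ways: allow uncovered negative atoms of one total order, or allow atoms of one partial order as guards. In either case, no recursively enumerable set of axioms, all true in finite ordered structures, is complete for finite semantics.*

*Proof.* Such a set would make finite unsatisfiability recursively enumerable, and hence finite satisfiability decidable. We reduce from the existence of a periodic tiling, which is undecidable [15].

Rules and denials can say that every element has a tile, an $H$-successor and a $V$-successor, and that adjacent tiles match. Suppose we can also enforce

$$
H(x,y)\land V(x,x')\land V(y,y')\to H(x',y'). \tag{3}
$$

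A finite model then yields a periodic tiling. Choose an $H$-cycle and a $V$-successor function. By (3), applying the function to the cycle gives another closed $H$-walk of the same length, and these walks eventually repeat. Conversely, a periodic tiling gives a tiled torus, whose sides we may take to be even.

Write $\delta$ for the premise of (3).

With an uncovered total order, deny both $\delta\land H(x',z)\land z\prec y'$ and $\delta\land H(x',z)\land y'\prec z$. These denials imply (3), and they hold on a torus with any total order.

With a partial order as a guard, relativize the tiling conditions to the union of two predicates $D$ and $E$, and require it to be non-empty. Deny $H$-edges and $V$-edges within $D$ and within $E$. Require $D(x)\to x\prec c$ and $E(x)\to c\prec x$ for a constant $c$. Then every element of $D$ is below every element of $E$.

Using the guard $x\prec y$, require $H(x,y)\lor\bar H(x,y)$ and $H(y,x)\lor\bar H(y,x)$, where $\bar H$ is new. Finally, deny $\delta\land\bar H(x',y')$. This implies (3) on $D\cup E$. An even torus, coloured as a chessboard and extended by $c$, satisfies all these conditions with $\bar H$ the complement of $H$. ∎

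## 8 Related Work

**Completeness of induction.** The closest work is that of Elad and Shoham [10], which supplies the question and the wf and fin axioms. Lemma 5.3 generalizes their choice of one minimal element per characterization. Their later paper [11] proves decidability for variants of OSC, including prefix orders, through symbolic models.

Another line of work restricts the structures and allows all sentences. Induction axiomatizes pure well-orders [8, 16] and well-orders with unary predicates [7], and there are related axiomatizations for finite trees [13]. Theorem 4.1 restricts the sentences and allows arbitrary relations.

**Guarded logics with orders.** The syntactic conditions come from Amarilli et al. [1]. They prove decidability under standard semantics, and undecidability when the conditions are relaxed; Proposition 7.2 is a routine finite counterpart. Guarded negation fixpoint logic is decidable [2] and can express well-foundedness. That gives decision procedures for covered orders, but no first-order axiomatization.

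Danielski and Kieroński [5] decide finite satisfiability with transitive relations for unary negation and for one-dimensional base-guarded negation. They leave the full base-guarded fragment open. Corollary 4.2 covers that fragment when the transitive relations are strict partial orders. Their proof also passes through regular tree-like models with bounded paths, but starts from a finite model. Ours starts from a model of the axioms, in which paths may be infinite. Pumping a regular tree to bound its chains is also used for constraint automata over the integers [6].

**Size-change arguments and cyclic proofs.** Forward chains are the descending threads of size-change termination [19], for which Ben-Amram [3] constructs ranking functions. The monitors adapt Safra trees [21] and reduced split trees [17], and the vectors $\rho$ are a form of progress measure [18].

Berardi and Tatsuta [4] separate cyclic from inductive proofs. Grotenhuis and Otten [14] translate abstract cyclic proofs into proofs by well-founded induction, and the idea of inducting on remembered earlier values is close to theirs. Their input is a cyclic proof. Here no proof is given, and the task is to construct an intended model, which may have to be finite or of order type $\omega$.

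## 9 Conclusion

Induction axioms remain complete far outside the one-variable, totally ordered setting. For guarded negation sentences with orders outside guards and covered negative total-order atoms, a computable finite set of them captures well-founded and finite semantics. With one total order, bounded maximality also captures the natural numbers.

The set $\Xi$ is large, and we have not optimized it or analysed the complexity of the decision procedure. Unlike the axioms for OSC, ours need not stay within the fragment, so a solver is guaranteed to terminate on them only when the sentence has no intended model. It remains open whether the reduction can be made to stay within a decidable fragment.

## References

1. A. Amarilli, M. Benedikt, P. Bourhis, M. Vanden Boom. Query answering with transitive and linear-ordered data. *JAIR* 63, 2018. arXiv:2202.08555.
2. V. Bárány, B. ten Cate, L. Segoufin. Guarded negation. *J. ACM* 62(3), 2015.
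3. A. M. Ben-Amram. Size-change termination, monotonicity constraints and ranking functions. *LMCS* 6(3), 2010.
4. S. Berardi, M. Tatsuta. Classical system of Martin-Löf's inductive definitions is not equivalent to cyclic proofs. *LMCS* 15(3), 2019.
5. D. Danielski, E. Kieroński. Finite satisfiability of unary negation fragment with transitivity. MFCS 2019. arXiv:1809.03245.
6. S. Demri, K. Quaas. Constraint automata on infinite data trees: from CTL(Z)/CTL\*(Z) to decision procedures. CONCUR 2023.
7. K. Doets. Monadic $\Pi^1_1$-theories of $\Pi^1_1$-properties. *Notre Dame J. Formal Logic* 30(2), 1989.
8. J. Doner, A. Mostowski, A. Tarski. The elementary theory of well-ordering: a metamathematical study. *Logic Colloquium '77*, 1978.
9. N. Elad, O. Padon, S. Shoham. An infinite needle in a finite haystack: finding infinite counter-models in deductive verification. *PACMPL* 8 (POPL), 2024.
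10. N. Elad, S. Shoham. Axe 'em: eliminating spurious states with induction axioms. *PACMPL* 9 (POPL), 2025. arXiv:2410.18671.
11. N. Elad, S. Shoham. Decidability results for fragments of first-order logic via a symbolic model property. arXiv:2605.05840, 2026.
12. H. Gaifman. On local and non-local properties. *Logic Colloquium '81*, 1982.
13. A. Gheerbrant, B. ten Cate. Complete axiomatizations of fragments of monadic second-order logic on finite trees. *LMCS* 8(4), 2012.
14. L. Grotenhuis, D. Otten. A direct translation from abstract cyclic proofs to inductive proofs. arXiv:2602.12054, 2026.
15. Yu. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.
16. E. Jeřábek. A note on the theory of well orders. arXiv:2405.05779, 2024.
17. D. Kähler, T. Wilke. Complementation, disambiguation, and determinization of Büchi automata unified. ICALP 2008.
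18. N. Klarlund. Progress measures, immediate determinacy, and a subset construction for tree automata. *Ann. Pure Appl. Logic* 69, 1994.
19. C. S. Lee, N. D. Jones, A. M. Ben-Amram. The size-change principle for program termination. POPL 2001.
20. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. AMS* 141, 1969.
21. S. Safra. On the complexity of ω-automata. FOCS 1988.
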